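# ORDER SELECTION IN FINITE MIXTURE MODELS BY LEAVE-ONE-OUT AND V-FOLD CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regular models, leave-one-out cross-validation behaves like AIC and is inconsistent for model selection. We show that it is consistent for the order of a $d$-variate normal mixture with unrestricted means and unequal covariance matrices. We assume a fixed upper bound on the order, global maximization of the likelihood, and a polynomially small floor on the component standard deviations, at most $n^{-b}$ with $b>1/\lceil d/2\rceil$. The result holds for every number of folds from 2 to $n$, although AIC selects the largest order with probability tending to one. When $d=1$ and the number of folds is fixed, the floor may be larger or constant. For a regular one-parameter exponential family with infinite support and a fixed number of folds, cross-validation is consistent if and only if the chi-square divergences of the admissible components from the true density are unbounded. When they are bounded and the parameter space is compact, the MSCAD method is also inconsistent if its tuning parameter is cross-validated over a grid extending from $O(1)$ to $o(\sqrt n)$.

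KEY WORDS: Cross-validation, Finite mixture model, Leave-one-out, MSCAD, Spurious maximizer.

## 1. INTRODUCTION

A user of a finite mixture model must decide how many components it has. The likelihood cannot make this decision, because an additional component never lowers its maximum.

Consistent procedures usually rely on a penalty or a threshold. Examples include information criteria (Keribin 2000; Gassiat and van Handel 2013), spectral thresholding (Gassiat and Naulet 2026), the MSCAD method of Chen and Khalili (2008), and its multivariate extension (Manole and Khalili 2021). Chen and Khalili analyzed a deterministic tuning sequence, but in their applications they chose the tuning parameter by deleting one observation at a time. This raises the question of whether cross-validation (CV) can itself identify the order.

Smyth (2000) proposed CV for this purpose, and its predictive optimality was studied by van der Laan, Dudoit, and Keleş (2004). The classical theory of selection is discouraging. In regular models, leave-one-out CV is equivalent to AIC (Stone 1977), and in linear regression consistency requires a vanishing training fraction (Shao 1993). On the other hand, Yang (2007) showed that ordinary splitting ratios can distinguish regression procedures with different convergence rates. The work closest to ours is that of Shi and Drton (2024). For the model $(1-p)N(0,1)+pN(\theta,1)$ with unrestricted $\theta$, they proved that the split likelihood ratio statistic of Wasserman, Ramdas, and Balakrishnan (2020) tends to $-\infty$ under $N(0,1)$. Their result concerns one split with a fixed ratio and a known null density.

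In this paper, we prove that CV with any number of folds, leave-one-out included, is consistent for normal mixtures with unequal covariance matrices. The fits are global maximum likelihood estimates of bounded order, subject to a sufficiently small polynomial floor on the variances. The reason for consistency is that every superfluous component is spent on one of the spurious, nearly degenerate clusters described by Day (1969). Such a component costs probability mass and predicts no new observation. We know of no earlier consistency theorem for leave-one-out selection of a mixture order.

For a fixed number of folds, we also give a necessary and sufficient condition for consistency in regular one-parameter exponential families with infinite support. It shows that restricting the parameter space can destroy the consistency of CV, and it leads to a negative result for cross-validated MSCAD.

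Section 2 defines the models and the method. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 discusses their limits, and the Appendix contains the proofs.

## 2. MIXTURE MODELS AND CROSS-VALIDATED ORDER SELECTION

Let $\phi(y;\theta)$, $\theta\in\Theta$, be densities with respect to a measure $\nu$, and let $\mathcal M_k$ be the set of their mixtures with at most $k$ components. We observe a random sample $Y_1,\ldots,Y_n$ from the fixed density
$$f_0=\sum_{k=1}^{K_0}\pi_{0k}\phi_{0k},\qquad \phi_{0k}=\phi(\cdot;\theta_{0k}),$$
with distinct $\theta_{0k}$ and positive $\pi_{0k}$. An upper bound $K>K_0$ is given. We consider two models.

**Model N.** The components are $N_d(\mu,\Sigma)$. The mean is arbitrary, and $\Sigma$ is any covariance matrix whose eigenvalues are at least $s_n^2$. The floor $s_n$ makes the likelihood bounded; see Tanaka and Takemura (2006) for estimation under vanishing floors.

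**Model E.** The components are $\phi(y;\theta)=\exp\{\theta y-\psi(\theta)\}$, a regular one-parameter exponential family with infinite support, and $\Theta$ is an interval.

Partition $\{1,\ldots,n\}$ into folds $D_1,\ldots,D_V$. Write
$$l_n(f)=\sum_{i=1}^n\log f(Y_i).$$
Let $\hat f_k$ maximize $l_n$ over $\mathcal M_k$, and let $\hat f_{k,v}$ be the corresponding maximizer when $D_v$ is deleted. Define
$$CV(k)=\sum_{v=1}^V\sum_{i\in D_v}\log \hat f_{k,v}(Y_i),$$
and let $\hat K$ be any maximizer of $CV(k)$ over $1\le k\le K$. Leave-one-out CV is the case $V=n$.

For a sample of size $m$, MSCAD maximizes over $K$-component mixtures the log-likelihood plus
$$C_K\sum_{k=1}^K\log\pi_k-\sum_{k=1}^{K-1}p_\gamma\{\sqrt m\,(\theta_{k+1}-\theta_k)\},\qquad \theta_1\le\cdots\le\theta_K .$$
Here $C_K>0$ and $a>2$ are fixed, $p_\gamma(0)=0$, and $p_\gamma'(x)=\min\{\gamma,(a\gamma-x)_+/(a-1)\}$. Its estimate of the order is the number of distinct fitted atoms.

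## 3. ASYMPTOTIC PROPERTIES

Conditions $A_1$–$A_3$ are listed in the Appendix. Put $c_d=\lfloor (d+1)^2/4\rfloor$.

**Theorem 1** *(Any number of folds). In Model N, assume $A_2$ and $A_3$, and let $n^{-b'}\le s_n\le n^{-b}$ for constants $b'\ge b>1/\lceil d/2\rceil$. Let $V=V_n$ be any sequence with $2\le V\le n$. Then*

*(a) For $K_0<k\le K$, $\;l_n(\hat f_k)-l_n(f_0)=(k-K_0)\,c_d\log(1/s_n)+o_p(\log n)$.*

*(b) For $K_0<k\le K$, $\;CV(k)\le CV(K_0)-1/2+o_p(1)$.*

*(c) $P(\hat K=K_0)\to1$.*

By (a), AIC selects $K$ with probability tending to one. Stone's equivalence therefore fails: AIC is asymptotically always wrong, and leave-one-out CV is asymptotically always right. By (c), the final estimate $\hat f_{\hat K}$ coincides, with probability tending to one, with the estimate that knows the order.

The proof shows that each superfluous component is close to the floor, on a logarithmic scale, in at least $\lceil d/2\rceil$ directions. The condition on $b$ makes such a component too thin to contain a held-out observation.

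In one dimension with a fixed number of folds, the floor need not be small.

**Theorem 2** *In Model N with $d=1$, assume $A_2$ and $A_3$, so that the floor may be constant or may vanish at any rate not faster than polynomial. If $V\ge2$ is fixed, then $P(\hat K=K_0)\to1$.*

For Model E we obtain a complete criterion. Let
$$\chi^2(\theta)=\int \phi(y;\theta)^2/f_0(y)\,d\nu(y)-1\in[0,\infty].$$

**Theorem 3** *In Model E, assume $A_1$ and $A_3$, and fix $V\ge 2$.*

*(a) If $\sup_\Theta\chi^2(\theta)=\infty$, then $l_n(\hat f_{K_0+1})-l_n(f_0)\to\infty$ in probability and $P(\hat K=K_0)\to1$.*

*(b) If $\sup_\Theta\chi^2(\theta)<\infty$, then $l_n(\hat f_{K_0+1})-l_n(f_0)=O_p(1)$ and $\liminf P(\hat K>K_0)>0$.*

In this model, CV is thus consistent exactly when the likelihood ratio diverges in the manner discovered by Hartigan (1985). The two penalties of MSCAD do not repair case (b).

**Theorem 4** *In the setting of Theorem 3(b), let $\Theta$ be a compact interval of natural parameters. Let $\hat\gamma$ maximize the $V$-fold cross-validated log-likelihood of MSCAD over a finite nonrandom grid whose smallest element is $O(1)$ and whose largest is $o(\sqrt n)$. Then the probability that the full-sample MSCAD fit at $\hat\gamma$ has more than $K_0$ distinct atoms has a positive lower limit.*

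## 4. EXAMPLES

**Example 1.** (Continuous Data) Let $s_n=n^{-b}$ in Model N. Leave-one-out CV is consistent for $b>1$ when $d\le2$, and for $b>1/2$ when $d=3,4$. For $d\ge5$, Theorem 1 covers the variance floor $s_n^2=1/n$. BIC charges $\{(d+1)(d+2)/4\}\log n$ per component, so it selects $K$ whenever $c_db>(d+1)(d+2)/4$. For $d=1$ and $b>3/2$, both AIC and BIC fail while CV succeeds.

**Example 2.** (Count Data) For Poisson mixtures with means in $[0,\infty)$, five-fold CV is consistent. It becomes inconsistent if the means are restricted to $[0,M]$, however large the fixed $M$ may be.

**Example 3.** (Lifetime Data) Compactness is not the deciding property. Consider mixtures of exponential distributions with means in $[M_1,M_2]$, where $M_1>0$ and the true means are interior. With a fixed number of folds, CV is consistent if and only if $M_2$ is at least twice the largest true mean.

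## 5. CONCLUSIONS

In the models studied here, cross-validation identifies the order without a penalty on complexity, provided that superfluous components are free to overfit. For normal mixtures with a sufficiently small polynomial floor, this is true even of leave-one-out CV.

The results are asymptotic, with $f_0$ and $K$ fixed. They concern global maximizers, and an algorithm that discards spurious solutions is not covered. We have not shown that the bound on $b$ is sharp, and we do not treat leave-one-out CV in Model E or normal mixtures with an unknown common variance. Theorem 4 allows the theoretical value $\gamma=n^{1/4}\log n$ of Chen and Khalili (2008) in the grid. It does not cover their numerical implementation, which uses leave-one-out CV with $\gamma$ proportional to $\sqrt n$.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

$A_1$. In Model E, the support of $\nu$ is infinite and $\mathcal N=\{\theta:\psi(\theta)<\infty\}$ is open. The fixed interval $\Theta$ is closed relative to $\mathcal N$ and has the true atoms in its interior. If $\Theta$ is unbounded in a direction in which the support ends at an atom, the limiting point mass is admitted as a component.

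$A_2$. In Model N, $n^{-b'}\le s_n\le\bar s$ for large $n$, where $b'<\infty$ and $\bar s^2$ is smaller than every eigenvalue of every true covariance matrix.

$A_3$. The bound $K>K_0$ is fixed. The folds are nonrandom, and their sizes differ by at most one. Each fit is a global maximizer and a measurable function of its own training set.

**Notation.** Expectations and the norms $\|\cdot\|_p$ are under $f_0$. For a fitted function, $E$ integrates over a new observation. Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. Put $L=\log n$, and write $\tilde O(x)$ for $O(xL^C)$. Let
$$h^2=h^2(f)=\int(\sqrt f-\sqrt{f_0})^2d\nu,\qquad \rho(x)=\min(|x|,x^2).$$
Then $\|f/f_0-1\|_1\le2h$ and $E\rho(f/f_0-1)\le Ch^2$.

The sums of $\log(f/f_0)(Y_i)$ over the whole sample, over $D_v$, and over its complement are $\lambda(f)$, $\lambda_v(f)$, and $\lambda_{-v}(f)$. We set $D_0=\emptyset$, so that $\hat f_{k,0}=\hat f_k$. The size of the training set in use is $m\ge n/3$.

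We use two elementary facts.

(F1) If the $\theta_j$ are distinct, the $p_j$ are polynomials, and $\sum_jp_j\phi(\cdot;\theta_j)=0$ almost everywhere off a finite set, then all $p_j=0$. In Model E, a nonzero exponential polynomial has finitely many real zeros. In Model N, restrict to a generic line and compare rates of growth.

(F2) Every sequence of components has a subsequence that either converges to a nondegenerate component or tends to zero almost everywhere off the endpoints of the support. In Model N this holds without any floor.

Consequently, if $f\in\mathcal M_K$ and $h(f)\to0$, every true component is approached by a component of $f$. In particular, $h$ is bounded away from zero on $\mathcal M_{K_0-1}$. By (F1), the Fisher information $J$ of the $K_0$-component model is nonsingular.

Call a component *near* if, for some $k$, its ratio to $\phi_{0k}$ is proportional to $\exp(\beta^\top y+y^\top\alpha y)$ with all $|\beta_i|\le\delta$ and $|\alpha_{ij}|\le\delta^2$. In Model E, $\alpha=0$. Other components are *far*. Let $\mathcal U(\delta)$ consist of the functions $u$ for which $uf_0$ is a linear combination of $f_0$ and at most $K$ near components.

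The first lemma uses the Bautin ideal technique; see Françoise and Yomdin (1997).

**Lemma 1** *For small $\delta$ there are functions $e_l$ with $\sum_l\|e_l\|_4<\infty$ such that every $u\in\mathcal U(\delta)$ equals $\|u\|_1\sum_lc_le_l$ with $|c_l|\le1$. In Model N, for any given $\eta_0>0$, we can arrange that $H=\sum_l|e_l|\le C\exp(\eta_0|y|^2)$. If $\delta_n\to0$, $u_n\in\mathcal U(\delta_n)$, and $\|u_n\|_1\to1$, then a subsequence converges in $L^1$ to $\sum_kp_k\phi_{0k}/f_0$ for some polynomials $p_k$.*

**Proof.** Expand
$$g(y)=\sum_{j=0}^Kc_j\exp(\beta_j^\top y+y^\top\alpha_jy)=\sum_\omega g_\omega y^\omega .$$
Each $g_\omega$ is a polynomial in $(c,\alpha,\beta)$. It is linear in $c$, and homogeneous of degree $|\omega|$ when $\beta$ has weight 1 and $\alpha$ has weight 2. The $\ell^1$ norm of its coefficients is $(K+1)z_\omega$, where $\sum z_\omega y^\omega=\exp(x+x^2)$ with $x=\sum y_i$. In Model E, omit the quadratic terms here and below. By Hilbert's basis theorem, the $g_\omega$ with $|\omega|\le N$ generate the ideal of all the $g_\omega$, for some $N$.

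We need a bound on the multipliers. Take a monic Gröbner basis of this ideal. There are weights of at least 1 on the variables such that, in the multiplicatively weighted $\ell^1$ norm, each leading monomial is at least twice the rest of its basis element (Sturmfels 1996, proof of Proposition 1.11). A division step that removes a term of weighted size $x$ lowers the norm of the dividend by at least $x/2$ and adds at most $x$ to the quotients. Hence a member of the ideal with degree $l$ and norm 1 has quotients of total norm at most $C^{l+1}$.

Express the basis through the generators and keep the appropriate homogeneous parts. For $|\omega|>N$ and $\delta\le1$, this gives
$$|g_\omega|\le C^{|\omega|}\delta^{|\omega|-N}z_\omega\max_{|\omega'|\le N}|g_{\omega'}| .$$
Fix $t>0$ so small that $\exp(2t|y|_1+4t^2|y|_1^2)\in L^4$. Then $\sum t^{|\omega|}z_\omega\|y^\omega\|_4<\infty$. For small $\delta$, the factor multiplying the maximum is at most $C\delta t^{|\omega|}z_\omega$.

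Now write $u=\sum_kg^{(k)}\phi_{0k}/f_0$, with each $g^{(k)}$ of the above form. Let $p_k$ be its Taylor polynomial of degree $N$, and let $|u|_*$ be the largest absolute coefficient of the $p_k$. By (F1), $\|\sum p_k\phi_{0k}/f_0\|_1\ge c|u|_*$. The remainder has norm at most $C\delta|u|_*$. Thus $|u|_*\le C\|u\|_1$ for small $\delta$. All the assertions follow, with the functions $Ct^{|\omega|}z_\omega y^\omega\phi_{0k}/f_0$ as the $e_l$. ♠

Fix such a $\delta$, small enough that the near neighborhoods are disjoint and interior. For a centered function $e$, bounding a maximum of squares by their sum gives $E\max_v|\sum_{D_v}e(Y_i)|\le\sqrt n\|e\|_2$. Therefore
$$\max_{0\le v\le V}\ \sup_{u\in\mathcal U(\delta),\,Eu=0}\ \Big|\sum_{i\notin D_v}u(Y_i)\Big|\Big/\|u\|_1=O_p(\sqrt n).\tag{1}$$

For $f\in\mathcal M_K$, let $\varepsilon$ be the total weight of its far components. For each of them put $r_j=\pi_j\phi(\cdot;\theta_j)/f_0$, and let $r=\sum r_j$. Then
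$$f/f_0=1-\varepsilon+u+r,\qquad u\in\mathcal U(\delta),\quad Eu=0.\tag{2}$$

**Lemma 2** *Uniformly over $\mathcal M_K$, $\;\varepsilon+\|u\|_2\le Ch$ and $E\rho(r)\le Ch^2$.*

**Proof.** Suppose that $\|f_n/f_0-1\|_1=o(\varepsilon_n)$ for a sequence with $\varepsilon_n>0$. Pass to a subsequence as in (F2). Let $\varepsilon_n'\ge\varepsilon_n$ be the weight of the components that do not converge to true ones, and let $g_n$ be their normalized mixture. Then
$$u_n=(f_n-\varepsilon_n'g_n-f_0)/(\varepsilon_n'f_0)$$
lies in $\mathcal U(\delta_n)$ with $\delta_n\to0$, and $\|u_n+g_n/f_0\|_1\to0$.

Along a further subsequence, $u_nf_0$ has a nonzero limit $\sum p_k\phi_{0k}$ by Lemma 1. The pointwise limit of $g_n$ involves only components different from the true ones. This contradicts (F1), so $\varepsilon\le Ch$.

By (2), $\|u\|_1\le2h+2\varepsilon$, and Lemma 1 bounds $\|u\|_2$. Finally, $\rho(r)\le C\{\rho(f/f_0-1)+\varepsilon^2+u^2\}$. ♠

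For a fit $\hat f$, let $w_{ij}=\pi_j\phi(Y_i;\theta_j)/\hat f(Y_i)$, and let $w_i$ be the sum of $w_{ij}$ over the far components. The likelihood equations for the weights give $\sum_iw_{ij}=m\pi_j$, with the sum over the training set.

**Lemma 3** *Suppose that $1-\varepsilon+u\ge1/2$ at the training points of a fit $\hat f$. Deleting a set $I$ of far components and renormalizing lowers the training log-likelihood by at most $2K^2\sum_{j\in I}\sum_ir_j(Y_i)w_{ij}$. Here $r_j(Y_i)w_{ij}\le2\rho\{r_j(Y_i)\}$. Moreover,*
$$\lambda_{-v}(\hat f)\le\frac1{1-\varepsilon}\sum_iu(Y_i)+\sum_i\frac{w_i^2}{1-w_i}.\tag{3}$$

**Proof.** Let $\bar w_i=\sum_{j\in I}w_{ij}$ and $x_i=\bar w_i/(1-\bar w_i)$. The loss is
$$\sum_i\log(1+x_i)+m\log\Big(1-\sum_{j\in I}\pi_j\Big)\le\sum_i(x_i-\bar w_i)=\sum_ix_i\bar w_i .$$
If $j\in I$ has the largest $r_j(Y_i)$, then $x_i\le2Kr_j(Y_i)$ and $\bar w_i\le Kw_{ij}$. Also $w_{ij}\le\min\{1,2r_j(Y_i)\}$. Deleting all far components leaves $f_0\{1+u/(1-\varepsilon)\}$, which gives (3). ♠

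**Preliminaries for Model N.** Let $B=\{|y|\le C\sqrt L\}$, with $P(Y\notin B)\le n^{-2}$. We work on the event that all observations lie in $B$. On $B$ we have $f_0\ge n^{-C}$, and we choose $\delta$ so that $H\le Cn^{1/10}$ there.

At any fixed polynomial precision, $\mathcal M_K$ has a net of size $n^C$ for the supremum norm on $B$. Indeed, components whose mean or largest eigenvalue exceeds a high power of $n$ are negligible on $B$, and the others have polynomially bounded derivatives in their parameters.

Thus there are $n^C$ functions $\bar f$ such that each $f$ satisfies $f\le\bar f\le f+n^{-3}$ on $B$ for one of them. Then $\int_B(\bar ff_0)^{1/2}\le1-h^2/2+1/n$. Markov's inequality for $\prod_i(\bar f/f_0)^{1/2}(Y_i)$ and a union bound show that, whp,
$$\lambda_{-v}(f)\le CL-mh^2(f)\quad\text{for all }f\in\mathcal M_K,\ 0\le v\le V.\tag{4}$$

All fits with $k\ge K_0$ therefore lie in $\mathcal F=\{f\in\mathcal M_K:nh^2\le CL\}$. Every $f\in\mathcal F$ has at least $K_0$ near components, and $\int_{B^c}f\le CL/n$. By Lemmas 1 and 2, it also satisfies $|u|\le n^{-1/3}$ and $1-\varepsilon+u\ge1/2$ on $B$.

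For $\Sigma$ with eigenvalues $\sigma_1^2\ge\cdots\ge\sigma_d^2$, define
$$\tau_0=1,\qquad\tau_i=(1+\sigma_i^{-2})^{-1/2},\qquad\kappa(\Sigma)=\sum_{0\le i<j\le d}\log(\tau_i/\tau_j).$$

**Lemma 4** *In Model N there is a constant $C$ such that, for every $\eta\in(0,1)$, whp*
$$\lambda_{-v}(f)\le\sum_{j\ \mathrm{far}}\kappa(\Sigma_j)+C\eta L\quad\text{for all }f\in\mathcal F,\ 0\le v\le V.$$

**Proof.** *Step 1: labels.* For a far component, let $q=\log(\pi\phi)$ and $G=\{y\in B:q(y)\ge-CL\}$, where $C$ is so large that $r_j\le n^{-2}$ on $B\setminus G$. If $G$ is empty, give the component a null label with $\kappa$-value zero.

Otherwise choose $y_0\in G$ and put $A=\Sigma^{-1}+I$. Since $q\le CL$ everywhere, $(y-\mu)^\top\Sigma^{-1}(y-\mu)\le CL$ on $G$. Hence $(y-y_0)^\top A(y-y_0)\le CL$ on $G$. The label has four parts.

(i) The $\tau_i$, rounded to powers of two. These give the label a $\kappa$-value within $O(1)$ of $\kappa(\Sigma)$.

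(ii) A matrix $A_*$ with $cA_*\preceq A\preceq CA_*$, from a list of size $C\prod_{1\le i<j}\tau_i/\tau_j$. To obtain the list, let $T=\mathrm{diag}(\tau_1,\ldots,\tau_d)$ and consider the rotations $O$ with $\|T^{-1}OT-I\|\le1/10$. They include $e^X$ for all skew-symmetric $X$ with $|X_{ij}|\le c\tau_j/\tau_i$, $i<j$. Their Haar measure is therefore at least $c\prod_{1\le i<j}\tau_j/\tau_i$. Take a maximal disjoint family of left translates of this set, by rotations $O_l$, and list the matrices $O_lT^{-2}O_l^\top$.

(iii) A point $y_*$ with $|A_*^{1/2}(y_0-y_*)|\le1$, from a list of size $CL^{d/2}/\prod_i\tau_i$.

(iv) The coefficients of $q$ as a polynomial in $x=A_*^{1/2}(y-y_*)$, rounded to multiples of $\eta/L^2$. These coefficients are $O(L)$.

Because $G\subset\{|x|\le C\sqrt L\}$, components with equal labels satisfy $|r_j-r_j^*|\le2\eta r_j^*+n^{-2}$ on $B$.

Label $f\in\mathcal F$ by the labels of its far components, by $\varepsilon$ and $u$ to precision $\eta\sqrt{L/n}$ (in $L^2$ for $u$), and by $\int_Bf$ to precision $\eta L/n$. By Lemmas 1 and 2, the last three items have a bounded number of values for fixed $\eta$. Choose a nonrandom representative $f^*$ of each label, and let $\kappa^*$ be its total $\kappa$-value. The counts above give
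$$\sum_{f^*}e^{-\kappa^*}\le L^C,$$
and there are at most $n^C$ representatives.

*Step 2: representatives.* Since $Ee^{\lambda_{-v}(f^*)}\le1$, for each $v$ the probability that some $\lambda_{-v}(f^*)$ exceeds $\kappa^*+2\eta L$ is at most $L^Cn^{-2\eta}$. This suffices if $V\le n^\eta$.

If $V>n^\eta$, use this bound for $v=0$ and write $\lambda_{-v}=\lambda-\lambda_v$. For $t\ge-1/2$ and $p>0$, we have $(1+t)^{-p}\le1-pt+C_p\rho(t)$. With $t^*=f^*/f_0-1$, it follows that $E\{(1+t^*)^{-p}1_B\}\le1+C_pL/n$. Since $|D_v|L/n\to0$, the event $\lambda_v(f^*)<-\eta L$, with all observations in $B$, has probability at most $2n^{-p\eta}$. Take $p$ large and apply a union bound.

In both cases, whp $\lambda_{-v}(f^*)\le\kappa^*+3\eta L$ for all $v$ and $f^*$.

*Step 3: oscillation.* Let $f$ have representative $f^*$, and put $\Delta=(f/f^*-1)1_B$. On $B$,
$$|\Delta|\le2|\varepsilon-\varepsilon^*|+2|u-u^*|+4\eta\min(1,r^*)+2Kn^{-2}.$$
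Hence $\sup|\Delta|\le C\eta$ and $E\Delta^2\le C\eta^2L/n$. Splitting according to whether $|t^*|\le1$ gives
$$E\Delta=\int_B(f-f^*)-E(\Delta t^*)\le C\eta L/n .$$

The functions $\Delta$ have a $1/n$-net in the supremum norm of size $n^C$, with $C$ free of $\eta$. By Bernstein's inequality and a union bound, whp $\sum_{i\notin D_v}\Delta(Y_i)\le C\eta L$ for all $v$ and $f$. This sum is an upper bound for $\lambda_{-v}(f)-\lambda_{-v}(f^*)$. ♠

Given a sequence $\zeta_n\to0$, call $f\in\mathcal F$ *spiked* if it has exactly $K_0$ near components and
$$1/(2n)\le\varepsilon\le CL/n,\qquad nE\sqrt r\le\zeta_n .$$
If $\hat f_{k,v}$ is spiked, put $X_v=\sum_{i\in D_v}\sqrt{2r(Y_i)}$, using its function $r$. Otherwise put $X_v=0$. The fit is independent of the observations in $D_v$, so $\sum_vX_v$ has mean at most $\sqrt2\,\zeta_n$ and is $o_p(1)$.

**Lemma 5** *In Model N, whp every spiked $\hat f_{k,v}$ with $v\ge1$ satisfies*
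$$\lambda_v(\hat f_{k,v})-\lambda_v(\hat f_{K_0,v})\le-|D_v|/(2n)+\tilde O(|D_v|^{1/2}/n)+X_v .$$

**Proof.** Parametrize the $K_0$-component mixtures near $f_0$ as $f_\xi$, with true value $\xi^\circ$ and score $S(y;\xi)$. Write $\hat f_{K_0,v}=f_{\hat\xi_v}$ and $\hat f_{k,v}=(1-\varepsilon)f_{\xi_v}+rf_0$. By Lemma 2 and the nonsingularity of $J$, both $\xi_v$ and $\hat\xi_v$ are within $\tilde O(n^{-1/2})$ of $\xi^\circ$.

The first three derivatives of $\log f_\xi$ are bounded by a polynomial in $|y|$, so they are $\tilde O(1)$ on $B$. Hoeffding's inequality gives, whp, for all $v$ and all $\xi$ in this range,
$$U_v:=\sum_{i\in D_v}S(Y_i;\xi^\circ)=\tilde O(|D_v|^{1/2}),\qquad\nabla^2\lambda_{-v}(f_\xi)=-mJ+\tilde O(\sqrt n).\tag{5}$$

The likelihood equation for $\xi_v$ is $\sum_i(1-w_i)S(Y_i;\xi_v)=0$, and $\sum_iw_i=m\varepsilon\le CL$. Thus $\nabla\lambda_{-v}(f_{\xi_v})=\tilde O(1)$, and
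$$\xi_v-\hat\xi_v=\tilde O(1/n).\tag{6}$$
This argument also applies to $v=0$.

Finally, $\hat f_{k,v}\le(1-\varepsilon)f_{\xi_v}(1+2r)$ on $B$, and $\log(1+x)\le\sqrt x$. The gradient of $\lambda_v(f_\xi)$ is $\tilde O(|D_v|^{1/2})$ between $\xi_v$ and $\hat\xi_v$. Together with (6), these facts give the bound. ♠

**Proof of Theorem 1.** Part (a). Put $\Lambda=\log(1/s_n)$ and $d'=\lceil d/2\rceil$, so that $c_d=d'(d+1-d')$. Fix a small $\eta>0$.

The set $\{f_0\le n^{-1+\eta}\}$ has probability at least $n^{-1+\eta/2}$, since it contains a ball of radius $L^{-1/2}$ on which $f_0\ge cn^{-1+\eta}$. Hence, whp, every training set contains $k-K_0$ disjoint groups of $d+1-d'$ points from this set.

For each group, take a normal density centered at one of its points. Give it variance $L$ along an affine space of dimension $d-d'$ containing the group, and variance $s_n^2$ in the other $d'$ directions. Give these densities weight $1/n$ each, and give the remaining weight to $f_0$. Each chosen point contributes at least $d'\Lambda-\eta L-O(\log L)$ to the log-likelihood ratio, and all other points together lose $O(1)$. Therefore
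$$\lambda_{-v}(\hat f_{k,v})\ge(k-K_0)c_d\Lambda-C\eta L,\qquad0\le v\le V.\tag{7}$$

For the upper bound, let $N(x)=\#\{i:\tau_i<e^{-x}\}$. Then
$$\kappa(\Sigma)=\int_0^{\Lambda+1}N(x)\{d+1-N(x)\}\,dx\le c_d(\Lambda+1).\tag{8}$$
There are at most $k-K_0$ far components. Lemma 4 and (7) prove (a), since $\eta$ is arbitrary.

Part (b). *The fits are spiked.* For small $\eta$, Lemma 4, (7), and (8) force every fit to have exactly $k-K_0$ far components, each with $\kappa\ge c_d\Lambda-C\eta L$. The integrand in (8) is at most $c_d-1$ where $N(x)<d'$, so this set of $x$ has length at most $C\eta L$. Since $bd'>1$, we can fix $\eta$ and $c_1>0$ such that
$$-\log\prod_i\tau_i=\int N(x)\,dx\ge d'(\Lambda-C\eta L)\ge(1+2c_1)L .$$

Bound $f_0$ by a multiple of a spherical normal density. A Gaussian integral then gives
$$E\sqrt{r_j}\le C\Big(\pi_j\prod_i\tau_i\Big)^{1/2}\le C\sqrt{\pi_j}\,n^{-1/2-c_1}.$$
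Also $\pi_j=Er_j\le E\rho(r_j)+E\sqrt{r_j}$. It follows that $\pi_j\le CL/n$ and $nE\sqrt r=\tilde O(n^{-c_1})$.

Call a training point *marked* if $w_i>n^{-1/2}$. Then
$$\sum_{i\ \mathrm{marked}}w_i\ge1/2.\tag{9}$$
Otherwise the last sum in (3) would be bounded. The first term is $O_p(\sqrt L)$ by (1), uniformly in $v$, and this would contradict (7). In particular, $m\varepsilon\ge1/2$. Thus whp all $\hat f_{k,v}$, $0\le v\le V$, are spiked.

*The case $V\le n^{0.9}$.* Sum the bound of Lemma 5 over $v$. The error is $\tilde O(\sqrt{V/n})+o_p(1)$, which proves (b).

*The case $V>n^{0.9}$.* Now $|D_v|\le2n^{0.1}$. Put $Q_v=U_v^\top J^{-1}U_v/n$. By (5),
$$\hat\xi_v-\hat\xi_0=-J^{-1}U_v/n+\tilde O(|D_v|n^{-3/2}).$$
This yields the expansion of Stone (1977):
$$CV(K_0)-l_n(f_0)=\lambda(f_{\hat\xi_0})-\sum_vQ_v+o_p(1).\tag{10}$$

The far components may change from fold to fold, so we do not expand $\hat f_{k,v}$. We use instead the identity
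$$\lambda_v(\hat f_{k,v})=\lambda_v(\hat f_k)-\{\lambda(\hat f_k)-\lambda(\hat f_{k,v})\}-\{\lambda_{-v}(\hat f_{k,v})-\lambda_{-v}(\hat f_k)\}.\tag{11}$$
Call a fold *clean* if it contains no marked point of the full-sample fit. There are $\tilde O(n^{1/2})$ marked points, so the other folds contain $\tilde O(n^{0.6})$ observations in all.

Fix a clean fold, and vary only $\xi$ in either of the two fits. The log-density then has gradient $(1-w)S$ and Hessian $(1-w)\nabla S+w(1-w)SS^\top$. For both fits, the sum of the $w_i$ over the whole sample is $\tilde O(1)$. This remains true under shifts of $\xi$ of size $\tilde O(n^{-0.95})$, which change $f_\xi$ on $B$ by a factor $1+o(1)$. The Hessians of both $\lambda$ and $\lambda_{-v}$ are therefore $-nJ+\tilde O(\sqrt n)$.

By the likelihood equations, the gradient of $\lambda$ at $\hat f_{k,v}$ is $U_v$ and the gradient of $\lambda_{-v}$ at $\hat f_k$ is $-U_v$, each with error $\tilde O(|D_v|n^{-1/2}+X_v)$. Shift $\xi$ by $J^{-1}U_v/n$ in $\hat f_{k,v}$, and by its negative in $\hat f_k$. The shifted densities belong to $\mathcal M_k$. By global optimality, each expression in braces in (11) is at least
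$$Q_v/2-\tilde O(|D_v|^{3/2}n^{-3/2}+X_vn^{-0.95}).$$
These errors sum to $o_p(1)$.

For the full-sample fit, $\log\hat f_k(Y_i)=\log f_{\xi_0}(Y_i)+\log(1-\varepsilon)-\log(1-w_i)$. Over the clean folds, the second terms sum to $-n\varepsilon+o(1)$. By (9) and $\sum_iw_i=n\varepsilon$, the third terms sum to at most $n\varepsilon-1/2+o(1)$. Hence
$$\sum_{v\ \mathrm{clean}}\lambda_v(\hat f_{k,v})\le\sum_{v\ \mathrm{clean}}\{\lambda_v(f_{\xi_0})-Q_v\}-1/2+o_p(1).$$

On the remaining folds, $\lambda_v(\hat f_{k,v})\le\lambda_v(f_{\xi_v})+X_v$. By (6) and the expansion of $\hat\xi_v$, we have $\xi_v-\xi_0=\tilde O(n^{-0.95})$. Replacing $\xi_v$ by $\xi_0$ on these folds costs $\tilde O(n^{-0.35})$, and their $Q_v$ sum to $\tilde O(n^{-0.4})$. Therefore
$$CV(k)-l_n(f_0)\le\lambda(f_{\xi_0})-\sum_vQ_v-1/2+o_p(1).$$
Since $\lambda(f_{\xi_0})\le\lambda(f_{\hat\xi_0})$, comparison with (10) proves (b).

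Part (c). For $k<K_0$, the expressions in braces in (11) are nonnegative. With (4), this gives $CV(k)-l_n(f_0)\le\lambda(\hat f_k)\le-cn$ whp. On the other hand, $CV(K_0)-l_n(f_0)=\tilde O(\sqrt n)$. Part (b) excludes $k>K_0$. ♠

From now on, $V$ is fixed. The next lemma uses the idea of Hartigan (1985) and Fukumizu (2003).

**Lemma 6** *Suppose that a fixed sequence of admissible components has finite $\chi^2$ tending to infinity. Then there are constants $\Gamma_n\to\infty$ such that, whp, some $f^+\in\mathcal M_{K_0+1}$ has $\lambda_{-v}(f^+)\ge\Gamma_n$ and $f^+\le2f_0$ at all observations.*

**Proof.** The functions $g_j=\{\phi(\cdot;\theta_j)/f_0-1\}/\chi(\theta_j)$ have unit $L^2$ norm and tend to zero in $L^1$, hence weakly in $L^2$. Pass to a subsequence with pairwise inner products at most $1/2$.

For finitely many $j$, the densities $f_0(1+g_j/\sqrt m)$ eventually lie in $\mathcal M_{K_0+1}$, and $\max_i|g_j(Y_i)|=o_p(\sqrt m)$. Their log-likelihood ratios converge jointly to $Z_j-1/2$, where the $Z_j$ are standard normal with correlations at most $1/2$. By Slepian's inequality, the maximum diverges with the number of $j$. Let this number grow slowly. ♠

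**Lemma 7** *In either model, $P(\hat K<K_0)\to0$. Moreover, $\hat K$ is consistent if, for every $k>K_0$, every fold, and every $M$,*
$$P\{nh^2(\hat f_{k,v})\le M,\ \lambda_v(\hat f_{k,v})\ge\lambda_v(\hat f_{K_0,v})\}\to0 .$$

**Proof.** The $K_0$-component fit is consistent in Model N by (4).

In Model E, the components extend continuously to the compactified $\Theta$, for almost every $y$, with limit zero or a point mass. Each set $\{\phi(\cdot;\theta)/\phi_{0k}>e^x\}$, $x>0$, is a half-line or is empty, and has $\phi_{0k}$-probability at most $e^{-x}$. Their union has probability at most $2e^{-x}$, so $E\log^+\sup_\theta\{\phi(Y;\theta)/f_0(Y)\}<\infty$. Wald's theorem for compact parameter spaces (van der Vaart 1998, Theorem 5.14) and (F1) give consistency.

Since $J$ is nonsingular, the fit is $\sqrt n$-consistent in both models, and $\lambda_v(\hat f_{K_0,v})=O_p(1)$.

For any fit, conditionally on its training set, $Ee^{\lambda_v/2}\le\exp(-|D_v|h^2/2)$. Hence
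$$CV(k)-CV(K_0)\le-\sum_v|D_v|\,h^2(\hat f_{k,v})+O_p(1).$$
This excludes $k<K_0$. It also makes the probability of selecting $k$, when some fold has $nh^2>M$, arbitrarily small for large $M$. The hypothesis covers the remaining event. ♠

The empirical distribution function $F_m$ of a uniform sample satisfies $P\{\sup_tF_m(t)/t\ge x\}=1/x$ for $x\ge1$ (Daniels 1945). For univariate data there is consequently a variable $W=O_p(1)$ such that
$$\#\{i:Y_i\in I\}\le WnP(Y\in I)\quad\text{for all half-lines }I.\tag{12}$$

**Proof of Theorem 2.** Fix $k>K_0$ and a fold, and work on the event $nh^2(\hat f_{k,v})\le M$. By Lemmas 5 and 7, it suffices to show that the fit is spiked, outside an event of vanishing probability. Lemma 6 applies to the components $N(\mu,\sigma_{01}^2)$ with $\mu\to\infty$.

We have $|(\log f_0)'(y)|\le C(1+|y|)$. Call a far component *thin* if $\sigma(1+|\mu|)\le c_0$, where $c_0\le1$ is so small that this implies
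$$|\log f_0(\mu+\sigma z)-\log f_0(\mu)|\le1+z^2/4\quad\text{for all }z .$$

*Thin components.* Put $R=r_j(\mu)$. Then $r_j\le eR$ everywhere, and $r_j\ge e^{-2}R$ for $|z|\le1$. Lemma 2 gives $n\pi_j\min(1,R)\le CM$. Therefore
$$\sum_ir_j(Y_i)w_{ij}\le eRm\pi_j\le CM\max(1,R),\qquad E\sqrt{r_j}\le C\pi_jR^{-1/2}.$$
Call the component a *spike* if $R>\Gamma_n^{1/2}$. A spike has $n\pi_j\le CM$ and $nE\sqrt{r_j}\le CM\Gamma_n^{-1/4}$.

*Other far components.* Put $\ell(y)=1/(1+|y|)$. For every $y$, either $\sigma\ge c_0\ell(y)/2$ or $|\mu-y|>1$. In both cases the component density is at least $e^{-1/2}$ times its value at $y$ on the interval of length $c_0\ell(y)/2$ from $y$ toward $\mu$. Since $f_0$ varies by a bounded factor there,
$$\rho\{r_j(y)\}\le\frac C{\ell(y)}\int_{|x-y|\le\ell(y)}\rho\{r_j(x)\}\,dx .$$
In this integral, $\ell(x)/\ell(y)\in[1/2,2]$. By (12) and Mills' ratio, the number of observations within $2\ell(x)$ of $x$ is at most $CWn\ell(x)f_0(x)$. Summing over the observations gives
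$$\sum_i\rho\{r_j(Y_i)\}\le CWnE\rho(r_j)=O_p(1).$$

*Counting the spikes.* Let $r_s$ be the sum of the $r_j$ over the spikes, and let $\varepsilon_s=O(1/n)$ be their total weight. Delete all other far components. Lemma 3 and (1) give
$$\lambda_{-v}(\hat f_{k,v})\le O_p(\Gamma_n^{1/2})+\sum_i\log\{1+2r_s(Y_i)\}.$$

If there were fewer than $k-K_0$ spikes, $(1-4\varepsilon_s)f^++4r_sf_0$ would belong to $\mathcal M_k$. At the observations this density is at least $(1-4\varepsilon_s)f^+(1+2r_s)$. Its log-likelihood ratio is thus at least $\Gamma_n-O(1)+\sum_i\log\{1+2r_s(Y_i)\}$, which contradicts optimality.

Hence there are $k-K_0$ spikes and $K_0$ near components. Finally, $\lambda_{-v}(\hat f_{k,v})\ge\Gamma_n$ and (3) force $m\varepsilon=\sum_iw_i\ge1/2$. The fit is spiked. ♠

**Proof of Theorem 3.** Part (a). For $\theta$ above the largest true atom $\theta_{\max}$, $\chi^2(\theta)$ is finite exactly when $2\theta-\theta_{\max}\in\mathcal N$. This is an open condition, and the same holds below the smallest true atom. By Fatou's lemma, $\chi^2$ tends to infinity on approaching a point where it is infinite. Thus Lemma 6 applies, and $\lambda_{-v}(\hat f_{k,v})\to\infty$ for $k>K_0$ and $0\le v\le V$.

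Consider the event $nh^2(\hat f_{k,v})\le M$. On it, $\max_i|u(Y_i)|=o_p(1)$, since $H\in L^4$. If a far atom lies outside the range of the true atoms, $r_j$ is monotone. Integrating (12) over its level sets gives
$$\sum_i\rho\{r_j(Y_i)\}\le WnE\rho(r_j)=O_p(1).$$
If the atom lies inside that range, $r_j\le C\varepsilon$, and the sum is at most $Cn\varepsilon^2=O(1)$.

Lemma 3 and (1) now give $\lambda_{-v}(\hat f_{k,v})=O_p(1)$ on this event. Its probability must therefore vanish, and Lemma 7 applies.

Part (b). We first show that $\{\phi(\cdot;\theta)/f_0\}$ has a square-integrable envelope. On a compact interval of parameters, each density is bounded by a multiple of the sum of the two endpoint densities. At a noncompact end, boundedness in $L^2$ excludes the limit zero. The limit is then a point mass, and the monotone ratio of $\phi(\cdot;\theta)$ to the extreme true component is uniformly bounded.

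The class is VC-subgraph, so it and its convex hull are Donsker (van der Vaart and Wellner 1996, Sections 2.6 and 2.10). By (2) and Lemmas 1 and 2, the functions $(f/f_0-1)/\|f/f_0-1\|_2$ also form a Donsker class with a square-integrable envelope. These functions are centered, so the envelope keeps their negative parts bounded away from zero in $L^2$.

Put $g=\sqrt n(f/f_0-1)$. Let $D$ be a fold, a training set, or the whole sample, with $|D|/n\to p$, and let $\lambda_D$ be its log-likelihood ratio. As in Gassiat (2002), the inequality $\log(1+t)\le t-t_-^2/2$ gives, whp and uniformly in $f$,
$$\lambda_D(f)\le O_p(1)\|g\|_2-c\|g\|_2^2 .$$
The likelihood ratio is therefore $O_p(1)$, and $\lambda_D(f)\ge-O(1)$ implies $\|g\|_2=O_p(1)$. Uniformly for bounded $\|g\|_2$, Taylor's formula gives
$$\lambda_D(f)=n^{-1/2}\sum_{i\in D}g(Y_i)-p\|g\|_2^2/2+o_p(1).$$

Let $\mathcal S$ be the span of the scores of the $K_0$-component model. Let $e$ be $\partial_\theta^2\phi(\cdot;\theta_{01})/f_0$, normalized in $L^2$. By (F1), its distance $d_e$ from $\mathcal S$ is positive.

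For a large constant $T$, split the first true atom into two equal halves at $\theta_{01}\pm c\,T^{1/2}n^{-1/4}$, with $c$ chosen so that the resulting density $f^T$ has $g\to Te$. The law $P^T$ of a sample from $f^T$ is contiguous to $P$. By Le Cam's third lemma, the above empirical processes have under $P^T$ their null limits, shifted by $pT\langle e,g\rangle$.

There is thus a constant $C_0$, free of $T$, such that with $P^T$-probability at least $1/2$ for large $n$,
$$\big|\lambda_D(f)-pT^2/2+p\|g-Te\|_2^2/2\big|\le C_0(1+\|g\|_2).$$
This holds for all $2V+1$ sets $D$, and for all $f$ with bounded $\|g\|_2$ or with $\lambda_D(f)\ge-O(1)$. On this event the following statements hold, with constants free of $T$.

(i) Every $f$ has $\lambda_D(f)\le pT^2/2+O(T)$.

(ii) We have $\lambda_D(f)\ge pT^2/2-O(T)$ if and only if $\|g-Te\|_2^2=O(T)$. Call such an $f$ *good*. This property does not depend on $D$, and $f^T$ is good.

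(iii) The maximum of $\lambda_D$ over $\mathcal M_{K_0}$ is $p(1-d_e^2)T^2/2+O(T)$, because the limits of bounded $g$ from $\mathcal M_{K_0}$ form $\mathcal S$.

Each $\hat f_{K_0+1,v}$ is good, by comparison with $f^T$ on its training set. Applying (ii) and (iii) to the test folds gives
$$CV(K_0+1)-CV(K_0)\ge d_e^2T^2/2-O(T)>0$$
for large $T$. By contiguity, $P(\hat K\ne K_0)$ cannot vanish along any subsequence. Lemma 7 completes the proof. ♠

**Proof of Theorem 4.** Work on the same event. The function $p_\gamma$ is increasing and concave, hence subadditive. It satisfies $p_\gamma(x)\ge\gamma\min(x,\gamma)$, and equals $\bar p(\gamma)=(a+1)\gamma^2/2$ for $x\ge a\gamma$. Comparison mixtures are written with $K$ atoms by repetition, so that their weight penalty is $O(1)$.

At the smallest grid value, $f^T$ has a bounded penalty, so all training fits are good. By the definition of $\hat\gamma$, (i), and (ii), all training fits at $\hat\gamma$ are good as well. Consider one of them, with training fraction $p<1$.

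This fit has $K_0$ atoms tending to the true ones. It also has an atom at distance at least $n^{-1/3}$ from all of these. Otherwise, merging each cluster at its mean would change $g$ by $O(n^{-1/6})$ and give a good member of $\mathcal M_{K_0}$, contrary to (iii) for large $T$.

Since $\hat\gamma=o(\sqrt n)$, subadditivity shows that its gap penalty is at least
$$(K_0-1)\bar p(\hat\gamma)+p_{\hat\gamma}(\sqrt m\,n^{-1/3}).$$
Comparison with the best $K_0$-component fit gives $p_{\hat\gamma}(\sqrt m\,n^{-1/3})\le pd_e^2T^2/2+O(T)$. Hence $\hat\gamma$ is bounded for fixed $T$, and
$$\bar p(\hat\gamma)\le pd_e^2T^2/2+O(T).\tag{13}$$

On the full sample, $f^T$ has penalized log-likelihood ratio at least $T^2/2-O(T)-K_0\bar p(\hat\gamma)$. Suppose that the maximizer has at most $K_0$ distinct atoms. Its log-likelihood ratio is bounded below, so it is consistent and has $K_0$ separated atoms. By (iii), its penalized value is at most $(1-d_e^2)T^2/2+O(T)-(K_0-1)\bar p(\hat\gamma)$.

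It follows that $\bar p(\hat\gamma)\ge d_e^2T^2/2-O(T)$. This contradicts (13) for large $T$, because $p<1$. The order is therefore overestimated with $P^T$-probability at least $1/2$, and contiguity gives the result. ♠
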